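# Selection versus Mixing: Black-Box Round Complexity of Convex Optimization with a Limited-Memory Accelerator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a black-box convex function of $n$ variables in rounds. In each round a host evaluates one gradient, and an arbitrarily fast accelerator explores a block containing a constant fraction of the variables. Let $Q=LR^2/\epsilon$, for smoothness $L$, distance $R$ to a minimizer and accuracy $\epsilon$, and let $n$ be at least a fixed power of $Q$. If blocks consist of original coordinates, every selection rule needs $\Omega(Q^{1/2})$ rounds in the worst case, which the host achieves alone. If blocks may consist of linear combinations of coordinates, a polynomial-time method needs only $\tilde O(Q^{14/29})$ rounds. With unrestricted computation and storage between rounds, $O(n^\gamma Q^{1/3})$ rounds suffice for every fixed $\gamma>0$, and $\Omega(Q^{1/3})$ rounds are necessary for any choice of subspaces. In this unrestricted model the optimal exponent is therefore $1/3$ when $n$ is a sufficiently large polynomial in $Q$.

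## 1 Introduction

Many training systems pair a slow unit $\mathcal A$, which has access to the whole problem, with a fast unit $\mathcal B$, which can hold only $m$ of its $n$ data columns. Replacing the contents of $\mathcal B$ is expensive, so the number of replacements, or rounds, is a basic measure of cost.

Dünner, Parnell and Jaggi [1] modeled this setting as block coordinate descent with an arbitrary local solver. They select blocks by coordinate-wise duality gaps, and their rates improve according to how concentrated these gaps are during the run. Such rates do not tell us what the best possible scheme can guarantee in advance. This paper asks: *If $\mathcal B$ is arbitrarily fast and holds a constant fraction of the problem, how many rounds are needed?*

The answer depends on whether $\mathcal B$ receives *raw* columns or *mixed* ones, meaning linear combinations of columns. For smooth objectives, with $Q=LR^2/\epsilon$, we obtain the following bounds.

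| Blocks | Rounds that suffice | Rounds that are necessary |
|---|---|---|
| Raw | $O(Q^{1/2})$, by $\mathcal A$ alone [2] | $\Omega(Q^{1/2})$ if $n\gtrsim Q^{3/2}$ |
| Mixed, polynomial time | $O(Q^{14/29}\log^3Q)$ if $n\gtrsim Q^4$ | $\Omega(Q^{1/3})$ if $n\gtrsim Q^{5/3}$ |
| Mixed, unrestricted time and storage | $O(n^\gamma Q^{1/3})$ for any fixed $\gamma>0$ | $\Omega(Q^{1/3})$ if $n\gtrsim Q^{5/3}$ |

These are oracle bounds. The loss is a black box, and the cost of forming mixed columns is not counted. The lower bounds do not apply to a fixed loss such as the squared loss, and we make no claim of practical speedup.

**Related Work.** Greedy selection [4, 5], local subproblems [6] and accelerated random subspace methods [7] have been studied extensively. To our knowledge, no earlier block method improves the exponent $1/2$ for general smooth convex functions in high dimension. Faster rates are known under additional structure, including least squares [8, 9], matrix games [10] and quadratics on the $\ell_1$ ball [11].

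The closest general theory concerns parallel optimization. In high dimension, polynomially many simultaneous gradient queries do not improve the classical exponents [12, 13]. For Lipschitz functions, Gaussian smoothing gives $\tilde O(n^{1/3}\epsilon^{-2/3})$ parallel rounds [14, 15]. There, one round determines the smoothed function on a ball about $\sqrt n$ times smaller than the smoothing radius. We show that a constant number of mixed blocks reduces this ratio to $n^\gamma$.

We borrow several tools. The outer loop is ball acceleration [16], with the damped Monteiro–Svaiter step of [17]. The lower bounds use Nemirovski's chain [12], walls [14], local smoothing [18] and random polytopes in the spirit of Gluskin [19]. Gradient sets of low complexity were studied by Eldan [20], and harmonic analysis of random subspaces was used by Klartag and Regev [21].

**Contributions.**

- In high dimension, no selection rule for raw blocks improves on accelerated gradient descent in the worst case, even if $\mathcal B$ holds 99% of the coordinates (Theorem 1).
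- Mixed blocks break this barrier in polynomial time, for every smooth convex objective of sufficiently high dimension (Theorem 4).
- Without limits on time and storage, we determine the round complexity of mixed blocks in high dimension up to a factor $n^\gamma$. This covers smooth and Lipschitz losses with a known convex regularizer (Theorems 2 and 5).

## 2 Learning Problem

We consider
$$\min_{\alpha\in\mathbb R^n}\ \mathcal O(\alpha):=h(\alpha)+g(\alpha).$$
The regularizer $g$ is known, closed, proper and convex. The function $h$ is unknown, convex and differentiable. For a generalized linear model, $h(\alpha)=f(A\alpha)$. We assume that some minimizer satisfies $\|\alpha^\star\|\le R$, and we seek a point of suboptimality at most $\epsilon$.

In the *smooth case*, $\nabla h$ is $L$-Lipschitz and $Q:=LR^2/\epsilon$. In the *Lipschitz case*, $h$ is $G$-Lipschitz and $Q:=(GR/\epsilon)^2$. These parameters are known, and $Q\ge2$.

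**Definition 1 (Round).** A method chooses a point $\alpha$ and a subspace $E$ of dimension at most $m$. Unit $\mathcal A$ returns $\nabla h(\alpha)$. Unit $\mathcal B$ has unlimited access to the restriction of $h$ to the *section* $\alpha+E$, including its derivatives along $E$. The block $E$ is *raw* if it is spanned by coordinate vectors. A *mixed* block is an arbitrary subspace.

For a generalized linear model, $\mathcal B$ can evaluate this restriction from $A\alpha$ and the $m$ columns of $AU$, where the columns of $U$ span $E$.

**Notation.** Norms are Euclidean unless marked, and $\|w\|_M^2=w^\top Mw$. We write $x=x_+-x_-$ for the positive and negative parts. With $\xi$ standard Gaussian, $h_\sigma(x)=\mathbb E\,h(x+\sigma\xi)$. The constants $c,C>0$ may change from line to line and may depend on the fixed parameters $\beta,K,\gamma$.

## 3 Limits of Block Methods

Both lower bounds allow randomization, unlimited computation and unlimited storage. They hold with $g=0$, even if each round reveals the full gradient at every point of the section.

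### 3.1 Raw Blocks

**Theorem 1.** *Fix $\beta\in(0,1)$, and let $k\ge1$, $m\le(1-\beta)n$ and $n\ge Ck^3$. For every method using $k$ rounds with raw blocks, there is an $L$-smooth convex $h$, with a minimizer of norm at most $R$, on which the output has suboptimality at least $cLR^2/k^2$ with probability at least $1/2$.*

The classical chain does not prove this, because $\mathcal B$ can expose any hidden link in its block by moving one coordinate in the wrong direction. We add a separable penalty under which all such moves look alike. Being separable, it can be smoothed at no cost in $n$.

### 3.2 Mixed Blocks

**Theorem 2.** *Fix $\beta\in(0,1)$, and let $k\ge1$, $m\le(1-\beta)n$ and $n\ge Ck^5$. For every method using $k$ rounds with mixed blocks, the conclusion of Theorem 1 holds with $cLR^2/k^3$ in place of $cLR^2/k^2$. In the Lipschitz case it holds with $cGR/k^{3/2}$.*

A subspace of proportional dimension has constant correlation with a random direction, so the links cannot be hidden by orthogonality. We hide them among the vertices of a polytope. Every admissible subspace must move away from this polytope to correlate with all but a few of its vertices.

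## 4 Heterogeneous Training with Mixed Blocks

We now assume $m\ge n/K$ for a fixed integer $K$. We rescale so that $R=1$ and either $L=1$ or $G=1$. It suffices to reach suboptimality $O(\epsilon)$. Set
$$r=Q^{-1/2},\qquad \sigma=r/\sqrt n,$$
so that $0\le h_\sigma-h\le\epsilon$ in both cases.

### 4.1 Algorithm Description

Both schemes minimize a differentiable convex surrogate $F$ by proximal steps of length $O(\rho)$.

**Definition 2 (Short Step).** A short step for $(x,\lambda)$ is a pair $(\hat y,\lambda')$ with
$$\lambda'\ge\lambda,\qquad \|\nabla F(\hat y)+\lambda'(\hat y-x)\|\le\epsilon/100,\qquad\|\hat y-x\|\le5\rho,$$
such that $\lambda'=\lambda$ or $\|\hat y-x\|\ge\rho$.

**Algorithm 1 (Outer loop).** Start with $y=z=0$ and $S=1/V$. While $S<2/\epsilon$:

1. Set $a=\theta S/(1-\theta)$, $\lambda=1/(\theta a)$ and $x=(1-\theta)y+\theta z$.
2. Compute a short step $(\hat y,\lambda')$ and set $\chi=\lambda/\lambda'$.
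3. Set $y\leftarrow[(1-\chi)Sy+\chi(S+a)\hat y]/(S+\chi a)$, and then $S\leftarrow S+\chi a$.
4. Replace $z$ by the projection of $z+(\hat y-x)/\theta$ onto the unit ball.

**Lemma 3.** *Let $0<\rho\le\theta\le1/2$ and $V\ge\max\{1,F(0)-F(\alpha^\star)\}$. Within $1+4\theta^2/\rho^2+\theta^{-1}\ln(2V/\epsilon)$ iterations, some iterate satisfies $F(y)\le F(\alpha^\star)+\epsilon$. Throughout, $\|x\|,\|y\|\le6$ and $\epsilon/(4\theta^2)\le\lambda\le V/\theta^2$.*

We stop after at most this many iterations and compare the iterates, at a cost of one round each. It remains to implement the short step.

### 4.2 A Polynomial-Time Scheme

Here $g=0$, and $F$ is a sample average approximating $h_\sigma$. We first estimate $\nabla^2h_\sigma(x)$ by a matrix $H$ with $0\preceq H\preceq I$.

**Local Subproblem.** Given an approximation $y$ to the proximal point, define
$$\psi(w)=\frac{F(y+w)}{\lambda'}+\frac12\|y+w-x\|^2,\qquad M=I+\frac H{\lambda'},\qquad \kappa=1+\frac{4\theta^2}{\epsilon}.$$

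**Algorithm 2 (Mixed block update).**

1. On $\mathcal A$, split $\mathbb R^n$ into orthogonal subspaces $V_1,\dots,V_{2K}$ of nearly equal dimension, using a fresh uniformly random rotation. Set $\pi_i=\dim V_i/n$.
2. For each $i$, on $\mathcal B$, run gradient descent in the norm $\|\cdot\|_M$ on
$$\psi(v)-\frac{1-\pi_i}{2}\|v\|_M^2,\qquad v\in M^{-1/2}V_i.\tag{1}$$
Start at $0$, and take $\lceil\kappa^2\ln(16K)\rceil$ steps of size $1/(\kappa\pi_i)$. Call the result $v^{(i)}$.
3. Set $y\leftarrow y+\sum_i\pi_iv^{(i)}$.

The negative term in (1) makes each block overshoot by the factor $1/\pi_i$. We show that the non-quadratic part of $\psi$ can barely distinguish this enlarged block step from the full step. Each block can therefore compute its share of a long gradient trajectory without hearing from the other blocks.

**Theorem 4.** *Consider the smooth case with $g=0$, $m\ge n/K$ and $n\ge CQ^4$. A randomized method with mixed blocks finds an $\epsilon$-optimal point with probability at least $9/10$ in*
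$$O\big(Q^{14/29}\log^3Q\big)$$
*rounds. It stores $O(n^2)$ real numbers. It uses polynomially many arithmetic operations, Gaussian samples, standard matrix factorizations and first-order queries within sections.*

### 4.3 Reaching the Optimal Exponent

Our second scheme rotates the coordinates once, at random, and cycles through a fixed family of blocks. It retains the restrictions that it has seen. From a constant number of them it reconstructs $h_\sigma$, to inverse-polynomial accuracy, at any prescribed point of a full-dimensional ball of radius $n^{-\gamma}r$ (Lemma 11).

**Theorem 5.** *Fix $K$ and $\gamma>0$, and let $m\ge n/K$. Consider the smooth or the Lipschitz case, with any known $g$. A randomized method with mixed blocks and unrestricted computation and storage finds an $\epsilon$-optimal point with probability at least $9/10$ in $O(n^\gamma Q^{1/3})$ rounds.*

**Remark 1.** For $CQ^{5/3}\le n\le Q^{O(1)}$ and $m/n$ bounded away from $0$ and $1$, Theorems 2 and 5 give round complexity $Q^{1/3+o(1)}$. In the Lipschitz case this is $(GR/\epsilon)^{2/3+o(1)}$, whereas $\mathcal A$ alone needs order $(GR/\epsilon)^2$ rounds in high dimension [3].

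## 5 Conclusion

For smooth black-box objectives in high dimension, the worst-case value of an accelerator depends on how its blocks are formed. Selecting coordinates leaves the exponent at $1/2$. Mixing them lowers it, to at most $14/29$ in polynomial time and to $1/3$ without computational restrictions when the dimension is polynomial in $Q$. We do not know whether a polynomial-time method can attain $1/3$.

# Appendix

Appendix A proves the lower bounds, and Appendix B analyzes the outer loop. Appendices C and D prove Theorems 4 and 5. Symbols introduced in an appendix are local to it.

## A Proofs of the Lower Bounds

### A.1 Key Lemma

For a finite convex $\Psi$, the Moreau envelope $\min_p\Psi(p)+\frac L2\|p-x\|^2$ is convex and $L$-smooth. It has the same minimum and minimizers as $\Psi$, and inherits its Lipschitz constant. Its gradient is $L(x-p)\in\partial\Psi(p)$, where $p$ is the proximal point.

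**Lemma 6.** *Let $\Psi'\le\Psi$ be finite convex functions, and let $p$ be the proximal point of $\Psi'$ at $x$. If $\Psi'(p)=\Psi(p)$, the two envelopes have the same value and gradient at $x$, and this value is at least $\Psi(p)$.*

*Proof.* The point $p$ also minimizes the larger proximal objective. ∎

In both proofs we fix the coins of the method and choose $h$ at random. Averaging then gives a fixed hard function, and rescaling gives arbitrary parameters. We treat the output as a section in round $k+1$ consisting of one point.

### A.2 Proof of Theorem 1

Let $T=\lceil4(k+1)/\beta\rceil$, $R=6T^{3/2}$ and $b=R+6T+3$. We may assume $\beta n/2\ge b^2$. Draw $l_1,l_2,\dots$ independently and uniformly from $[n]$, and define
$$\Psi_j(x)=\|x_-\|_1+\max\Big\{\|x_+\|-b,\ \max_{i\le\min(j,T)}\big(-(x_{l_i})_+-3i\big)\Big\}.$$
This function is convex, since $\|x_-\|_1-(x_l)_+=-x_l+\sum_{i\ne l}(x_i)_-$. Let $h_j$ be its envelope with $L=1$, and let $h=h_T$. Each $\Psi_j$ is $1$-Lipschitz in $\ell_1$, so its proximal points satisfy $\|p-x\|_\infty\le1$.

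Setting the coordinates $l_1,\dots,l_T$ to $6T$ and all others to zero shows that $\min h\le-6T-3$. Since $\Psi_T(x)\ge\|x\|-b$, a minimizer exists and has norm at most $R$.

For a section with base point $\alpha$ and coordinate set $\mathcal P$, put $Z=\{l\notin\mathcal P:\alpha_l\le2\}$. If $|Z|<\beta n/2$, replace $Z$ by $[n]$.

*Claim: if $j\le T$ and $l_j\in Z$, then $h$ and $h_j$ have the same values and gradients on the section, and $h\ge-3(j+1)$ there.*

Let $p$ be the proximal point of $\Psi_j$ at a point of the section. If $Z$ was not replaced, then $p_{l_j}\le3$, so the $j$-th term of the inner maximum is at least $-3(j+1)$. If $Z$ was replaced, more than $\beta n/2$ coordinates of $p$ exceed $1$, so $\|p_+\|-b\ge0$. All terms with $i>j$ are at most $-3(j+1)$. Lemma 6 proves the claim.

Set $J_0=0$. Let $J_t$ be the first $j>J_{t-1}$ such that $l_j$ belongs to the set $Z$ of round $t$. By the claim and induction, the answers through round $t$ depend only on $l_1,\dots,l_{J_t}$. Each increment of $J_t$ is therefore conditionally geometric, with mean at most $2/\beta$.

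By Markov's inequality, $J_{k+1}\le T$ with probability at least $1/2$. The output then has suboptimality at least $6T+3-3(T+1)=R^2/(12T^2)$. ∎

### A.3 Proof of Theorem 2

Put $\omega=\sqrt\beta/40$.

**Lemma 7.** *Let $B\ge1$, $n\ge CB^2\log n$ and $N=n^4$. There are $u_1,\dots,u_N\in\mathbb R^n$ with the following properties, where $\mathcal K=B\operatorname{conv}\{\pm u_l\}$.*

1. *For all $l,l'$, we have $|\langle u_l,u_{l'}\rangle-\mathbf 1_{l=l'}|\le1/(4B)$.*
2. *For every subspace $W$ of codimension at least $\beta n/2$, all but a $1/B$ fraction of the indices satisfy*
$$|\langle u_l,x\rangle|\le\max\{1,\operatorname{dist}(x,\mathcal K)/\omega\}\quad\text{for all }x\in W.\tag{2}$$

*Proof.* Draw the $u_l$ independently from $\mathcal N(0,I/n)$. By Bernstein's inequality, property 1 fails with probability at most $2N^2e^{-cn/B^2}<1/2$.

Suppose that property 1 holds, so that $\|u_l\|\le2$, and that property 2 fails for $W$. By enlarging $W$, we may assume its codimension is $d=\lceil\beta n/2\rceil$. Put $s=\lceil4B^2/\omega^2\rceil$ and $q=n^2$.

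If $l$ violates (2), scaling toward $0$ gives $x\in W$ with $\operatorname{dist}(x,\mathcal K)\le\omega$ and $|\langle u_l,x\rangle|>1$. Every point of $\mathcal K$ is the mean of a random vector $\pm Bu_i$. The average of $s$ independent copies has mean squared error at most $\omega^2$ (Maurey's argument). Hence some such average $y=\sum_ia_iu_i$ satisfies $\|y-x\|\le2\omega$. Then $|\langle u_l,y\rangle|\ge3/4$. Since $\|a\|_1\le B$, property 1 gives $|a_l|\ge1/2$.

There are more than $N/B\ge sq$ violating indices. We can thus greedily select $l_1,\dots,l_q$, with averages $y_1,\dots,y_q$, such that $u_{l_t}$ does not occur in $y_1,\dots,y_{t-1}$.

The projections onto subspaces of codimension $d$ have an $\omega/(2B)$-net in operator norm of size at most $(1+4B/\omega)^{n^2}$. For some $W'$ in this net, $\operatorname{dist}(y_t,W')\le3\omega$ for all $t$.

Now fix $W'$, the indices and the coefficients, without conditioning on property 1. Reveal all other vectors first, and then $u_{l_1},\dots,u_{l_q}$ in order. Conditionally, the projection of $y_t$ onto $W'^\perp$ is a spherical Gaussian with variance at least $1/(4n)$ per coordinate. Multiplying its maximal density by the volume of a ball gives
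$$\Pr[\operatorname{dist}(y_t,W')\le3\omega\mid\text{past}]\le(36e\,\omega^2n/d)^{d/2}\le e^{-d}.$$
A union bound over all choices gives probability at most
$$\big[(2N)^{s+1}(1+4B/\omega)e^{-d}\big]^q<1/2.$$
So both properties hold with positive probability. ∎

*Proof of Theorem 2.* Put $T=k+1$, $B=12T^2$, $G=(12T+1)/\omega$ and $L=G/\omega$. Lemma 7 applies because $n\ge Ck^5$. Draw $v_1,\dots,v_T$ independently and uniformly from the $u_l$, and define
$$\Psi_j(x)=\max\Big\{G\operatorname{dist}(x,\mathcal K)-12T,\ \max_{i\le j}\big(-\langle v_i,x\rangle-6i\big)\Big\}.$$
Let $h_j$ be its envelope and $h=h_T$. These functions are $G$-Lipschitz, so proximal points satisfy $\|p-x\|\le\omega$.

Let $x^\circ$ be $12T$ times the sum of the distinct $v_i$. Then $x^\circ\in\mathcal K$ and $|\langle v_i,x^\circ\rangle-12T|\le1/4$ for all $i$. Thus $x^\circ$ is a minimizer, with value $-12T$ and norm at most $R:=13T^{3/2}$.

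Consider a fictitious run in which round $j$ is answered using $h_j$. The section of round $j$ is independent of $v_j,\dots,v_T$, and its linear span has codimension at least $\beta n/2$. With probability at least $1-T^2/B=11/12$, for every $j$ the vectors $v_j,\dots,v_T$ satisfy (2) on this span. Assume this event.

Let $p$ be the proximal point of $\Psi_j$ at a point of section $j$, and put $D=\operatorname{dist}(p,\mathcal K)/\omega$. By (2), $|\langle v_i,p\rangle|\le2+D$ for $i\ge j$.

- If $D\le1$, term $j$ of the inner maximum is at least $-3-6j$, and all later terms are at most this value.
- If $D>1$, then $G\operatorname{dist}(p,\mathcal K)-12T\ge D$, which exceeds all later terms.

By Lemma 6, the fictitious run is the true run, and its output has value at least $-3-6T$. The suboptimality is at least $3T$. Since $LR^2=O(T^4)$ and $GR=O(T^{5/2})$, both bounds follow. ∎

## B Proof of Lemma 3

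Write $d=\hat y-x$ and $\Phi=S(F(y)-F(\alpha^\star))+\frac12\|z-\alpha^\star\|^2$. A superscript $+$ marks updated quantities. Convexity and $S+a=a/\theta$ give
$$\begin{aligned}
&S^+(F(y^+)-F(\alpha^\star))-S(F(y)-F(\alpha^\star))\\
&\qquad\le\chi S(F(\hat y)-F(y))+\chi a(F(\hat y)-F(\alpha^\star))\\
&\qquad\le\chi a\,\langle\nabla F(\hat y),\,d/\theta+z-\alpha^\star\rangle .
\end{aligned}$$
The last vector has norm at most $7$, and $\chi a\lambda'=1/\theta$. Replace $\nabla F(\hat y)$ by $-\lambda'd$ using Definition 2, and use $\|z^+-\alpha^\star\|\le\|z+d/\theta-\alpha^\star\|$. This yields
$$\Phi^+\le\Phi-\frac{\|d\|^2}{2\theta^2}+\frac{7\epsilon}{100}(S^+-S).$$
Initially $\Phi\le3/2$, and always $S\le4/\epsilon$. Summing over iterations gives $\Phi+\sum\|d\|^2/(2\theta^2)\le2$.

As long as $F(y)>F(\alpha^\star)+\epsilon$, we therefore have $\Phi\ge0$ and $S<2/\epsilon$. At most $4\theta^2/\rho^2$ of these iterations have $\lambda'>\lambda$, because each such iteration has $\|d\|\ge\rho$. Every other iteration multiplies $S$ by $1/(1-\theta)\ge e^\theta$. This proves the iteration bound.

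The norm bounds follow by induction from $\|\hat y\|\le6(1-\theta)+\theta+5\rho\le6$. Finally, $\lambda=(1-\theta)/(\theta^2S)$ with $1/V\le S<2/\epsilon$. ∎

## C Proof of Theorem 4

We may assume that $Q$ exceeds a large constant, since otherwise gradient descent suffices. Set
$$\theta=Q^{-14/29},\qquad\kappa=1+4Q^{1/29},\qquad\eta=c_0\kappa^{-6},\qquad\rho=\frac{\eta r}{4\sqrt\kappa},$$
where $c_0=c_0(K)\le1$ is fixed in Lemma 9.

### C.1 Surrogate and Hessian

Let $J=\lceil Q^4\rceil$ and $F(y)=J^{-1}\sum_{j\le J}h(y+\sigma\xi_j)$, with independent Gaussian $\xi_j$. This function is convex and $1$-smooth. Adding the $\xi_j$ to a block lets $\mathcal B$ evaluate $F$ on the corresponding section. There is room for them because $n\ge CQ^4$.

For fixed $y$ and a unit vector $u$, the quantity $\langle u,\nabla F(y)-\nabla h_\sigma(y)\rangle$ is centered and $\sigma/\sqrt J$-Lipschitz in the samples. It exceeds $cQ^{-9/4}$ with probability at most $e^{-cn\sqrt Q}$. A union bound over nets of total size $(CQ^3)^n$ shows that, with probability $1-e^{-n}$,
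$$\|\nabla F(y)-\nabla h_\sigma(y)\|\le Q^{-9/4}\qquad\text{for all }\|y\|\le7.\tag{3}$$
Assume (3). Then $V=2$ is valid in Lemma 3, $\|\nabla F(x)\|\le9$, and the iterate provided by that lemma is $2\epsilon$-optimal for $h$.

Gaussian integration by parts gives $\nabla^2h_\sigma(y)=\sigma^{-1}\mathbb E[\nabla h(y+\sigma\xi)\xi^\top]$. Bessel's inequality gives $\|\mathbb E[X\xi^\top]\|_F^2\le\mathbb E\|X\|^2$ for every random vector $X$, where $\|\cdot\|_F$ is the Frobenius norm. Hence
$$\|\nabla^2h_\sigma(y)-\nabla^2h_\sigma(y')\|_F\le\|y-y'\|/\sigma.\tag{4}$$

To estimate the Hessian at $x$, take a fresh copy $\tilde F$ of $F$. Form the matrix with columns $(\nabla\tilde F(x+\tau e_i)-\nabla\tilde F(x))/\tau$, where $\tau=\sigma/\sqrt J$. Each entry involves only two coordinate directions. Visiting all pairs among $4K$ groups of coordinates therefore takes $O(K^2)$ rounds.

Each column averages $J$ independent vectors of norm at most $1$, and has bias at most $1/\sqrt J$ by (4). The mean squared Frobenius error is thus at most $2n/J$. Projecting onto $\{H:0\preceq H\preceq I\}$ does not increase it. With probability at least $1-Q^{-2}$ we obtain
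$$\|H-\nabla^2h_\sigma(x)\|_F\le\eta\sqrt n.\tag{5}$$

### C.2 Analysis of Algorithm 2

Let $w^\star$ minimize $\psi$. In this subsection we assume (3), (5), $\lambda'\ge\lambda$ and
$$\|w^\star\|_M\le t,\qquad cQ^{-2}\le t\le\eta r,\qquad\|y-x\|\le2\eta r.$$
By Lemma 3, $1+1/\lambda'\le\kappa$. So $I\preceq M\preceq\kappa I$, and $\psi$ is $\kappa$-smooth and $\kappa^{-1}$-strongly convex in $\|\cdot\|_M$.

Put $b=\nabla\psi(0)$, which satisfies $\|b\|\le\kappa t$. Define $\varphi$ and $\mathcal G$ by
$$\psi(w)=\psi(0)+\langle b,w\rangle+\tfrac12\|w\|_M^2+\varphi(w),\qquad\mathcal G=\{\nabla\varphi(w):\|w\|\le30Kt\}.$$
Then $\nabla\varphi(w)=(\nabla F(y+w)-\nabla F(y)-Hw)/\lambda'$, and its norm is at most $2\kappa\|w\|$.

**Lemma 8.** *For $s\in[\eta,1]$, the set $\mathcal G$ is covered by $\exp(2+n\eta/s)$ balls of radius $C\kappa ts$.*

*Proof.* Let $\Gamma(p)=\nabla h_\sigma(p)-Hp$, and let $\mathcal D$ be the ball of radius $t_1=30Kt$ around $y$. By (3) and $Q^{-9/4}\le\eta t$, it suffices to cover $\Gamma(\mathcal D)$ at radius $Cts$.

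Put $a=t_1\sqrt{s/(\eta n)}$ and $\sigma'=\sqrt{\sigma^2+a^2}$. For $p\in\mathcal D$,
$$\|\mathbb E\Gamma(p+a\xi)-\Gamma(p)\|=\|\nabla h_{\sigma'}(p)-\nabla h_\sigma(p)\|\le(\sigma'-\sigma)\sqrt n\le\frac{a^2n}{2r}.$$
The Gaussian Poincaré inequality, (4) and (5) bound the root mean square deviation of $\Gamma(p+a\xi)$ from its mean by
$$a\big(\mathbb E\|\nabla^2h_\sigma(p+a\xi)-H\|_F^2\big)^{1/2}\le a\sqrt n\,(C\eta+a\sqrt n/r).$$
Since $\eta\le s$ and $t\le\eta r$, we obtain $\mathbb E\|\Gamma(p+a\xi)-\Gamma(p)\|\le D:=Cts$.

Take $p_1,\dots,p_N\in\mathcal D$ whose images under $\Gamma$ are pairwise more than $4D$ apart. By Markov's inequality, a uniformly random index $i$ can be recovered from $p_i+a\xi$ with probability at least $1/2$. The mutual information between the two is at most $t_1^2/(2a^2)=n\eta/(2s)$. Fano's inequality gives $\ln N\le2+n\eta/s$. A maximal such family provides the cover. ∎

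Fix a block $V_i$, with orthogonal projection $P$ and $\pi=\pi_i\ge1/(4K)$. Put $\Pi=\pi^{-1}M^{-1/2}PM^{1/2}$.

**Lemma 9.** *If $c_0$ is small enough, then with probability at least $1-2e^{-n\eta}$,*
$$\sup_{u,u'\in\mathcal G}\big|\langle u,(\Pi-I)M^{-1}(b+u')\rangle\big|\le\Delta:=\frac{t^2}{64K\kappa}.$$

*Proof.* We use two facts from [22, Theorems 5.2.7 and 8.1.6].

- A centered function on $SO(n)$ that is $1$-Lipschitz in Frobenius norm has sub-Gaussian norm at most $C/\sqrt n$.
- Suppose the increments of a process have sub-Gaussian norm bounded by a metric with covering numbers $N(\delta)$. With probability at least $1-2e^{-\zeta^2}$, its oscillation is at most $C(\int_0^\infty\sqrt{\ln N(\delta)}\,d\delta+\zeta\cdot\mathrm{diam})$.

The matrix $(\Pi-I)M^{-1}=M^{-1/2}(P/\pi-I)M^{-1/2}$ has mean zero and norm at most $4K$. By the first fact, the increments of our bilinear process have sub-Gaussian norm at most $C\kappa t/\sqrt n$ times the Euclidean distance between pairs $(u,u')$. The process vanishes at $u=0$.

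Replace $\mathcal G$ by a net at scale $s=\eta$ that contains $0$. This changes the supremum by at most $C\kappa^2t^2\eta$. For this finite set, the bound of Lemma 8 holds up to constants for all $s\in(0,1]$. With $\zeta=\sqrt{n\eta}\ge1$, the second fact bounds the supremum by
$$\frac{C\kappa^2t^2}{\sqrt n}\Big(\int_0^1\sqrt{2+n\eta/s}\,ds+\sqrt{n\eta}\Big)\le C\kappa^2t^2\sqrt\eta=C\sqrt{c_0}\,\frac{t^2}\kappa .$$
The constant $C$ does not depend on $c_0$, which proves the lemma. ∎

**Lemma 10.** *If the bound of Lemma 9 holds for all blocks, then $\|\sum_i\pi_iv^{(i)}-w^\star\|_M\le t/2$.*

*Proof.* Fix a block. Gradient descent on (1) reads
$$v_{j+1}=(1-\kappa^{-1})v_j-\kappa^{-1}\Pi M^{-1}(b+\nabla\varphi(v_j)).$$
Define a full-dimensional sequence by $w_0=0$ and
$$w_{j+1}=(1-\kappa^{-1})w_j-\kappa^{-1}M^{-1}(b+\nabla\varphi(v_j)).$$
Then $v_j=\Pi w_j$. Put $d_j=v_j-w_j$ and
$$\psi_j(w)=\psi(w)+\varphi(w+d_j)-\varphi(w).$$
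This function differs from $\psi(w+d_j)$ by an affine function, so it has the same smoothness and strong convexity as $\psi$. Moreover, $w_{j+1}=w_j-\kappa^{-1}M^{-1}\nabla\psi_j(w_j)$. The standard inequality for a gradient step gives
$$\|w_{j+1}-w^\star\|_M^2\le(1-\kappa^{-2})\|w_j-w^\star\|_M^2+\tfrac2\kappa\big(\psi_j(w^\star)-\psi_j(w_{j+1})\big).\tag{6}$$

Suppose inductively that $\|w_l-w^\star\|_M\le t$ for all $l\le j$. Then $\|v_l\|_M,\|d_l\|_M\le8Kt$ and $\|w_{j+1}\|_M\le19Kt$. Also, $-Mw_j$ is a convex combination of $0$ and points of $b+\mathcal G$.

For $w\in\{w^\star,w_{j+1}\}$, the mean value theorem gives $\psi_j(w)-\psi(w)=\langle u,(\Pi-I)w_j\rangle$ for some $u\in\mathcal G$. By Lemma 9, this has absolute value at most $\Delta$. Since $w^\star$ minimizes $\psi$, the last term in (6) is at most $4\Delta/\kappa=\kappa^{-2}t^2/(16K)$.

This closes the induction. It also shows that the final point $w^{(i)}$ satisfies $\|w^{(i)}-w^\star\|_M^2\le t^2/(8K)$. The projections $P_i$ onto the blocks are orthogonal and sum to $I$, so
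$$\Big\|\sum_i\pi_iv^{(i)}-w^\star\Big\|_M^2=\sum_i\|P_iM^{1/2}(w^{(i)}-w^\star)\|^2\le t^2/4.\qquad∎$$

### C.3 Computing a Short Step

Let $y(\lambda')$ minimize $F+\frac{\lambda'}2\|\cdot-x\|^2$. By monotonicity of $\nabla F$, the quantity $\lambda'\|y(\lambda')-x\|$ is nondecreasing in $\lambda'$ and is at most $\|\nabla F(x)\|\le9$.

Start with the smallest $\lambda'=2^i\lambda$, $i\ge0$, that is at least $9/\rho$. We maintain the invariant $\|y(\lambda')-x\|\le4\rho$.

Apply Algorithm 2 repeatedly, starting from $y=x$ and $t=4\sqrt\kappa\rho=\eta r$. Each call halves $t$ and keeps $\|y-x\|\le2\eta r$. Since $\lambda'\le CQ$, reaching $t\le cQ^{-2}$ ensures both $(1+\lambda')t\le\epsilon/100$ and $t\le\rho$. This takes $O(\log Q)$ calls.

If now $\lambda'=\lambda$ or $\|y-x\|\ge\rho$, then $(y,\lambda')$ is a short step. Otherwise $\|y(\lambda')-x\|\le2\rho$, so halving $\lambda'$ preserves the invariant, and we repeat. A short step therefore takes $O(\log^2Q)$ rounds.

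We have $\theta^2/\rho^2=O(\kappa^{14})=O(Q^{14/29})$, so Lemma 3 requires $O(Q^{14/29}\log Q)$ short steps. The failure probabilities of (3), (5) and Lemma 9 sum to less than $1/10$. The bounds on time and storage follow from the construction and $J\le n$. ∎

## D Proof of Theorem 5

We may assume $\gamma\le1/4$. Put $\eta=n^{-\gamma}$, $\rho=\eta r$ and $\theta=\rho^{2/3}$.

### D.1 Reduction to Values of $h_\sigma$

One round lets us arrange $h(0)=0$. In the smooth case we also move the linear part of $h$ at $0$ into $g$. In both cases, $\|\nabla h(y)\|\le1+\|y\|$.

Let $\tilde g(y)=\min_qg(q)+\|q-y\|^2/\epsilon$. It is $2/\epsilon$-smooth and at most $g$. Since $-\nabla h(\alpha^\star)\in\partial g(\alpha^\star)$, we have $\|\nabla\tilde g(\alpha^\star)\|\le2$. Thus $h+\tilde g$ varies by $O(1/\epsilon)$ on the unit ball.

If $\|y\|\le6$ and $q$ attains the minimum defining $\tilde g(y)$, then with $d=\|q-y\|$,
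$$\mathcal O(q)\le h(y)+\tilde g(y)+7d+d^2/2-d^2/\epsilon\le h(y)+\tilde g(y)+25\epsilon.$$
It therefore suffices to find such a $y$ with $(h+\tilde g)(y)\le(h+\tilde g)(\alpha^\star)+O(\epsilon)$.

The center-of-gravity method reaches error $\epsilon$ for a convex function of variation $V$ on a ball in $O(n\log(V/\epsilon))$ first-order queries [3]. This proves the theorem if $Q>n^4$ or if $n$ is bounded. Assume now that $Q\le n^4$ and that $n$ is large.

Apply Algorithm 1 to $F=h_\sigma+\tilde g$ with $V=O(1/\epsilon)$. It needs $O(\rho^{-2/3}\log n)=O(n^\gamma Q^{1/3})$ short steps. The function $F$ is $\Lambda$-smooth for $\Lambda=1+1/\sigma+2/\epsilon$. All of $\Lambda,\lambda,1/\lambda,1/\rho$ are $n^{O(1)}$, with absolute exponents.

To compute a short step, run projected gradient descent with step $1/(\Lambda+\lambda)$ on $F+\frac\lambda2\|\cdot-x\|^2$, over the ball of radius $\rho$ around $x$. The iteration contracts by $\Lambda/(\Lambda+\lambda)$. With gradient errors at most $\delta_1=n^{-O(1)}$, successive iterates $y,\hat y$ satisfy $\|y-\hat y\|\le4\delta_1/\lambda$ after polynomially many steps.

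Let $s$ be the last estimate of $\nabla F(y)$. The optimality condition of the projection reads
$$s+\lambda'(\hat y-x)=\Lambda(y-\hat y),$$
where $\lambda'\ge\lambda$, with equality unless $\|\hat y-x\|=\rho$. The residual in Definition 2 is at most $\delta_1(1+8\Lambda/\lambda)$, which is small enough for a suitable $\delta_1$.

We obtain the gradients by finite differences. The whole run then needs $n^{O(1)}$ values of $h_\sigma$, each at a point within $2\rho$ of the current $x$, and each to an accuracy $\delta=n^{-O(1)}$.

### D.2 Reconstruction from Sections

Fix an integer $p\ge2$ and let $N=4pK$. Constants may now depend on $p$. Split $\mathbb R^n$ into orthogonal subspaces $V_1,\dots,V_N$ of nearly equal dimension, using a Haar-distributed orthogonal matrix $U$. Any $2p$ of them have total dimension at most $m$.

**Lemma 11.** *Fix $\alpha$ and $w$, independent of $U$, with $\|\alpha\|\le7$ and $\rho\le\|w\|\le5\rho$. From the restrictions of $h$ to the $\binom N{2p}$ sections $\alpha+\bigoplus_{i\in I}V_i$ with $|I|=2p$, one can compute an estimate of $h_\sigma(\alpha+w)$ with expected absolute error $O(n^{-\gamma p})$.*

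*Proof.* Let $e=w/\|w\|$. Let $\bar e_i$ be its projection onto $V_i$, and put $\omega_i=\|\bar e_i\|^2$. Except with probability $O(\exp(-cn))$, all $\omega_i\ge1/(2N)$. On the exceptional event we output zero.

*Step 1: reduction to a sphere.* Write $w+\sigma\xi=\tau e+\varrho\vartheta$. Here $\vartheta$ is uniform on the unit sphere of $e^\perp$ and independent of $(\tau,\varrho)$. Except with probability $O(\exp(-c\eta^2n))$,
$$\rho/2\le\tau\le6\rho,\qquad r/2\le\varrho\le2r.$$
Since $h$ grows at most quadratically, the remaining pairs contribute negligibly. It suffices to estimate, for each pair in this range, the mean of $h(\alpha+\cdot)$ over the sphere $\Sigma=\{\tau e+\varrho\vartheta\}$. We then integrate these estimates. On $\Sigma$ the function is $O(1)$.

*Step 2: a cubature rule supported on the sections.* For $u\in\mathbb R^N$ with $\sum_iu_i=1$, define
$$\mu(u)=\tau\sum_i\frac{u_i\bar e_i}{\omega_i},\qquad D(u)=\tau^2+\varrho^2-\|\mu(u)\|^2.$$
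If $D(u)\ge0$ and $q$ is a probability vector, let $\nu_{u,q}$ be the law of
$$y=\mu(u)+\sum_i\sqrt{q_iD(u)}\,\vartheta_i,\tag{7}$$
where the $\vartheta_i$ are independent and uniform on the unit spheres of $V_i\cap e^\perp$. This law is supported on $\Sigma$.

By invariance under rotations of each $V_i\cap e^\perp$, the uniform law on $\Sigma$ is a mixture of these laws. Its random parameters $(\mathbf u,\mathbf q)$ satisfy $\mathbf u_i=\omega_i+(\varrho/\tau)\langle\vartheta,\bar e_i\rangle$. Since $\varrho/\tau\le4\sqrt n$, every fixed moment of $\mathbf u$ is $O(1)$.

Let $\mathcal L$ be the set of probability vectors whose entries are multiples of $1/p$. Polynomials of degree at most $p$ on the hyperplane $\sum_iu_i=1$ are interpolated exactly on $\mathcal L$ by the Lagrange basis
$$\ell_u(z)=\prod_i\binom{pz_i}{pu_i},\qquad u\in\mathcal L.$$
Define the signed measure
$$\nu=\sum_{u,q\in\mathcal L}a_{u,q}\,\nu_{u,q},\qquad a_{u,q}=\mathbb E[\ell_u(\mathbf u)\ell_q(\mathbf q)].$$
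For $u\in\mathcal L$ we have $\tau^2\le\|\mu(u)\|^2\le2N\tau^2$. Hence $0<D(u)\le\varrho^2$, and $\nu$ is well defined. The moment bounds give $\sum|a_{u,q}|=O(1)$.

Each element of $\mathcal L$ has at most $p$ nonzero entries. Each $\nu_{u,q}$ in the sum is therefore supported on at most $2p$ blocks. So we can compute $\int h(\alpha+y)\,d\nu(y)$, and this is our estimate.

Substitute (7) into a polynomial of degree at most $p$ and take expectations. Odd powers of each $\vartheta_i$ vanish. Since $\mu$ is linear and $D$ is quadratic, the result is a polynomial of degree at most $p$ in each of $u$ and $q$. By interpolation, $\nu$ agrees with the uniform law on all polynomials of degree at most $p$.

*Step 3: the error.* Let $O$ be an independent Haar-distributed orthogonal map fixing $e$. Then $OU$ has the law of $U$. Replacing $U$ by $OU$ preserves the $\omega_i$ and pushes $\nu$ forward by $O$. We may therefore fix $U$ and average over $O$.

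Identify $\Sigma$ with the unit sphere of $e^\perp$. Expand $\phi(\vartheta)=h(\alpha+\tau e+\varrho\vartheta)$ into spherical harmonics $\phi_j$. Let $P_j$ be the Gegenbauer polynomials of this sphere, normalized by $P_j(1)=1$. We use three standard facts [23]:

- $\mathbb E_O[\phi(O\vartheta)\phi(O\vartheta')]=\sum_j\|\phi_j\|_{L^2}^2P_j(\langle\vartheta,\vartheta'\rangle)$, by the Funk–Hecke formula.
- Each kernel $P_j(\langle\cdot,\cdot\rangle)$ is positive semidefinite, and has mean zero in each argument if $j\ge1$.
- $P_j(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,X)^j$, where $X$ is one coordinate of a uniform unit vector in $\mathbb R^{n-2}$.

By Step 2, degrees up to $p$ contribute no error. The mean squared error therefore equals
$$\sum_{j>p}\|\phi_j\|_{L^2}^2\iint P_j(\langle\vartheta,\vartheta'\rangle)\,d\nu\,d\nu.\tag{8}$$
In the third fact, the squared modulus of the base is at most $\min\{1,s^2+X^2\}$. Hence $|P_j(s)|\le C(|s|^p+n^{-p/2})$, uniformly over $j>p$.

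For two independent samples from the same $\nu_{u,q}$,
$$\langle\vartheta,\vartheta'\rangle=\frac{\|\mu(u)\|^2-\tau^2}{\varrho^2}+\frac{D(u)}{\varrho^2}\sum_iq_i\langle\vartheta_i,\vartheta_i'\rangle.$$
This has $L^p$ norm $O(\eta^2+n^{-1/2})=O(\eta^2)$. So the double integral of $P_j$ against each $\nu_{u,q}$ is $O(\eta^{2p})$.

The triangle inequality for the seminorm of the kernel, together with $\sum|a_{u,q}|=O(1)$, gives the same bound for $\nu$. By Parseval's identity, (8) is $O(\eta^{2p})$. ∎

### D.3 Adaptive Queries

For a short step at $x$, take $\alpha=x-3\rho e_1$ and record the sections of Lemma 11. This takes $O(1)$ rounds. Every required point has the form $\alpha+w$ with $\rho\le\|w\|\le5\rho$.

These points are chosen adaptively, whereas Lemma 11 requires independence from $U$. To handle this, replace each estimate $v$ by $\delta\lfloor v/\delta+\zeta\rfloor$, with a fresh uniform $\zeta\in[0,1]$.

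Compare with an ideal run that uses the same shifts $\zeta$ to round the exact values of $h_\sigma$. The ideal run succeeds by Section D.1, and its query points are independent of $U$. Two numbers at distance $d$ round differently with probability at most $d/\delta$.

Apply Lemma 11 at the ideal query points. The two runs differ with probability at most
$$n^{O(1)}\cdot Cn^{-\gamma p}/\delta.$$
For a sufficiently large constant $p=p(\gamma)$, this is less than $1/10$. The total number of rounds is $O(n^\gamma Q^{1/3})$. ∎
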